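# Non-symmetric weights can drive a distributed classification/estimation algorithm to a local minimum of the likelihood in dimension three and higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** The input driven consensus algorithm of Fagnani, Fosson and Ravazzi lets a sensor network estimate a common parameter while each sensor decides whether it is faulty. For a scalar parameter and a symmetric consensus matrix with positive eigenvalues, the labels almost surely stabilize and the estimates reach a local maximum of the likelihood. We determine how far this guarantee extends to parameters in $\mathbb R^d$ and primitive doubly stochastic matrices, for a class of decreasing gains containing $(t+1)^{-\zeta}$, $0<\zeta\le1$.

Our main result is an example. For every $d\ge3$ and every such gain, there is an open set of matrices and measurements on which all estimates converge to a strict local *minimum* of the likelihood, while $d$ sensors change label forever. We also prove that the guarantee holds if $d\le2$, or if the matrix is symmetric, whatever the signs of its eigenvalues. Symmetry can therefore be dropped exactly when $d\le 2$.

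## 1. Introduction

Sensors that measure a common quantity, such as a temperature or a position, are seldom equally reliable. A good estimate requires knowing which sensors are faulty, and recognizing a faulty sensor requires a good estimate. Without a fusion center, both tasks must be carried out through local exchanges.

Fagnani, Fosson and Ravazzi [1] proposed the Input Driven Consensus Algorithm (IA) for this purpose. A related additive model is treated in [2]. In IA each sensor averages its neighbors' states, injects its own measurement with a vanishing gain, and relabels itself by a threshold test. It is proved in [1] that the labels almost surely stabilize and the estimates converge to a local maximum of the likelihood. The parameter there is scalar, and the consensus matrix is symmetric with positive eigenvalues. On numerical evidence, the authors conjecture that the hypotheses on the matrix can be weakened.

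The difficulty lies at the corners of the likelihood, where some sensors are exactly at their thresholds. The averaged dynamics is an ascent method, and general experience suggests that such methods avoid critical points that are not local maxima. Avoidance of strict saddles is known for smooth centralized methods [3], for smooth gradient tracking, including over directed graphs [4], and for distributed gradient flow with smooth objectives [5]. For generic definable nonsmooth functions, Schechtman [6] proves avoidance of sharply repulsive points under a density-like assumption on injected noise. IA is nonsmooth and injects no noise, so these results do not apply.

We show that avoidance can fail. For a parameter in $\mathbb R^d$ with $d\ge3$, and for each gain that is admissible in the sense of Section 4.1, we construct a fixed doubly stochastic network that stabilizes a strict local minimum of the likelihood. IA reaches this point from its standard initialization. The behavior survives small changes of all measurements and all weights, as long as the matrix stays doubly stochastic. We also prove almost sure convergence to a local maximum in the two remaining cases, symmetric weights and $d\le2$. For admissible gains, this confirms in particular that the eigenvalue hypothesis of [1] is unnecessary.

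The closest counterexamples we know are of two kinds. Li and Hu [7] make a centralized stochastic subgradient method converge to a sharply repulsive point by means of bounded noise. Our iteration is deterministic once the data are drawn, and its objective is prescribed by the statistical model. Non-symmetric weights are known to destroy convergence of a distributed saddle-point dynamics [8] and to create attracting rotations in consensus on spheres [9]. In our example the estimates do reach consensus and do converge, but their limit repels the averaged dynamics in every direction.

Sections 2 and 3 fix the notation and the model. Section 4 recalls IA and states the results, and Section 5 explains the construction informally. The proofs are in the two appendices.

## 2. General notation

The set of sensors is $\mathcal V$, with $|\mathcal V|=N$. A nonnegative matrix is doubly stochastic if all its row and column sums are $1$, and primitive if one of its powers is positive. Matrices indexed by $\mathcal V$ act on families $X=(X_j)_{j\in\mathcal V}$ of vectors. We write $\bar X=N^{-1}\sum_jX_j$ and $(\Omega X)_j=X_j-\bar X$. The Euclidean norm is $|\cdot|$, and the norm of a matrix is its largest absolute row sum.

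A *kernel* is a matrix-valued sequence $F(h)$, $h\ge0$. The norm $\|F\|=\max_i\sum_{j,h}|F_{ij}(h)|$ is submultiplicative for the convolution $*$.

## 3. Bayesian modeling with a vector parameter

### 3.1. The model

Sensor $i$ observes
$$y_i=\theta^\star+\omega_i^\star\eta_i\in\mathbb R^d .$$
The $\eta_i$ are standard Gaussian vectors. The type $\omega_i^\star$ equals $\beta$ with probability $p\in(0,1)$ and $\alpha$ otherwise, where $0<\alpha<\beta$. All these variables are independent. The case $d=1$ is the model of [1]. The law of $y$ is equivalent to Lebesgue measure.

### 3.2. The likelihood

For a given $\theta$, the most likely label $\widehat\omega(\theta)_i$ is $\alpha$ if $|y_i-\theta|<\delta$ and $\beta$ otherwise, where
$$\delta^2=\frac{2\ln\big(\frac{1-p}{p}(\beta/\alpha)^d\big)}{\alpha^{-2}-\beta^{-2}} .$$
We assume throughout that this number is positive, and we choose the unit of length so that $\delta=1$. For given labels, the most likely parameter is $\widehat\theta(\omega)=\sum_i\omega_i^{-2}y_i/\sum_i\omega_i^{-2}$.

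Put $\kappa=\alpha^2/\beta^2$ and $\Delta=(1-\kappa)/2$. We encode the label $\alpha$ by the *weight* $w=1$ or the *sign* $\sigma=+1$, and the label $\beta$ by $w=\kappa$ or $\sigma=-1$. Thus $w=1-\Delta+\Delta\sigma$. Up to a positive factor and an additive constant, the log-likelihood maximized over the labels is
$$\mathcal L(\theta)=\frac12\sum_{i\in\mathcal V}\ \max_{w\in\{\kappa,1\}}w\,\big(1-|y_i-\theta|^2\big). \tag{3.1}$$

## 4. Input driven consensus algorithm

### 4.1. Description of the algorithm

IA depends on a doubly stochastic matrix $P$ and a gain sequence $\gamma_t$. It starts from $\mu_i(0)=0$, $\nu_i(0)=0$, $w_i(0)=1$, and iterates
$$\mu_i(t+1)=(1-\gamma_t)(P\mu(t))_i+\gamma_tw_i(t)y_i,\qquad \nu_i(t+1)=(1-\gamma_t)(P\nu(t))_i+\gamma_tw_i(t).$$
For $t\ge1$ the estimate is $\widehat\theta_i(t)=\mu_i(t)/\nu_i(t)$. The weight $w_i(t)$ is $1$ if $|y_i-\widehat\theta_i(t)|<1$, and $\kappa$ otherwise.

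We call the gain *admissible* if
$$1\ge\gamma_0>\gamma_1>\cdots\to0,\qquad 1/\gamma_t-1/\gamma_{t-1}\le1\quad(t\ge1).$$
The last inequality is a stepwise version of the requirement $\gamma_t\ge1/t$ of [1]. It implies $\sum_t\gamma_t=\infty$ and $\gamma_{t-1}/\gamma_t\to1$. The gains $(t+1)^{-\zeta}$, $0<\zeta\le1$, are admissible. The gains $t^{-\zeta}$ used in [1] produce the same trajectories one step later, because they have $\gamma_1=1$.

We will use rescaled variables. Given $\xi\in\mathbb R^d$, set $X(0)=0$, $V(0)=0$, and for $t\ge1$
$$X_i(t)=\frac{\mu_i(t)-\xi\nu_i(t)}{\gamma_{t-1}},\qquad V_i(t)=\frac{\nu_i(t)}{\gamma_{t-1}},\qquad \rho_t=\frac{(1-\gamma_t)\gamma_{t-1}}{\gamma_t}\in[1-\gamma_t,1].$$
Then $\widehat\theta_i=\xi+X_i/V_i$ and, with $\rho_0=1$,
$$X_i(t+1)=\rho_t(PX(t))_i+w_i(t)(y_i-\xi),\qquad V_i(t+1)=\rho_t(PV(t))_i+w_i(t). \tag{4.1}$$
Define $U(0)=0$ and $U(t+1)=\rho_tU(t)+1$. Then $U(t)=\big(1-\prod_{h<t}(1-\gamma_h)\big)/\gamma_{t-1}$ increases strictly to infinity, and $\kappa U\le V_i\le U$. Finally, if $|y_i-\xi|=1$, the threshold test reads
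$$\sigma_i(t)=+1\iff\langle y_i-\xi,X_i(t)\rangle>\frac{|X_i(t)|^2}{2V_i(t)} . \tag{4.2}$$

### 4.2. Convergence to a local minimum

**Theorem 4.1.** *Let $d\ge3$, and fix the model parameters and an admissible gain. There exist integers $N$ and $L$, a nonempty relatively open set $\mathcal P$ of primitive doubly stochastic $N\times N$ matrices, and a nonempty open set $\mathcal Y\subset(\mathbb R^d)^N$, such that for all $P\in\mathcal P$ and $y\in\mathcal Y$:*

1. *there is a point $\xi$ with $\widehat\theta_i(t)=\xi+O(\gamma_t)$ for all $i$;*
2. *$\xi$ is a strict local minimum of the likelihood: $\mathcal L(\xi+h)\ge\mathcal L(\xi)+c|h|$ for some $c>0$ and all small $h$;*
3. *there are $d$ sensors each of which, from some time on, changes label in every window of $L$ steps.*

The proof is in Appendix A. We add some comments on the statement.

- The failure has positive probability under the model, for every $\theta^\star$.
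- The set $\mathcal P$ contains positive matrices. The failure can therefore occur on the complete graph, with every link used in both directions.
- The rate $O(\gamma_t)$ is the one obtained in [1] for convergence to a local maximum.
- The network is very large and depends on the gain. We give no quantitative bound on the probability of $\mathcal Y$.

### 4.3. Convergence to a local maximum

Both the dimension and the lack of symmetry are needed in Theorem 4.1.

**Theorem 4.2.** *Let the gain be admissible and let $P$ be primitive and doubly stochastic. Suppose that (a) $P$ is symmetric, or (b) $d\le2$. Then, almost surely, the labels are eventually equal to a constant $\widehat\omega^{IA}$, and all estimates converge to a strict local maximum $\widehat\theta^{IA}$ of $\mathcal L$. Moreover,*
$$\widehat\theta^{IA}=\widehat\theta(\widehat\omega^{IA}),\qquad\widehat\omega^{IA}=\widehat\omega(\widehat\theta^{IA}).$$

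The proof is in Appendix B. Case (a) adapts the energy method for symmetric threshold networks [10]. Case (b) uses the principle, familiar from Hirsch's work on cooperative systems [11], that an exceptional set containing no two ordered points is null.

**Corollary 4.3.** *Fix an admissible gain. IA almost surely converges to a local maximum for every $N$ and every primitive doubly stochastic matrix if and only if $d\le2$.*

## 5. Outline of the construction

We place $d$ *core* sensors at distance exactly $1$ from $\xi$. A core sensor that accepts its measurement pulls the estimates toward that measurement, which favors accepting it again. This positive feedback is why $\xi$ repels.

The network reverses the feedback as follows. Delay lines made of other sensors keep each core label oscillating. Each switch may occur at either of two consecutive times, and so carries one bit. Weak links let each switch copy, with a change of sign, the bit of a switch at another core sensor. The sign changes because the core directions make pairwise obtuse angles. A bit sent around three sensors therefore comes back negated. Several copies of the negated bit outweigh the original, and the net pull over a period points toward $\xi$.

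Two further components are needed. A large *reservoir* of sensors makes the network average move slowly. Small *flash units*, each containing an outlier that accepts its measurement at one prescribed late instant, start the oscillation from the standard initial condition.

## 6. Concluding remarks

For admissible gains and primitive doubly stochastic matrices, the two hypotheses on $P$ in [1] play different roles. Positivity of the eigenvalues is never needed. Symmetry is unnecessary on a line or in a plane, but cannot be omitted in three or more dimensions. We do not know the smallest network on which IA fails, nor whether the failure probability can stay bounded away from zero as $N\to\infty$.

## Appendix A. Proof of Theorem 4.1

The proof has four steps.

1. We design a delay system whose switching times perform the required logic.
2. We realize it by a matrix $P^\circ$ and data $y^\circ$.
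3. We show that IA follows the delay system while the rescaled network average is small.
4. We show that the delay system keeps this average small.

Index the core sensors by $i\in\mathbb Z_d$. Let $G_{ii}=1$ and $G_{ij}=-1/d$ for $i\ne j$. The smallest eigenvalue of $G$ is $1/d$. Hence $G$ is the Gram matrix of a basis of unit vectors $n_i$, and
$$\sum_i|\langle n_i,x\rangle|\ge|x|/\sqrt d\qquad(x\in\mathbb R^d). \tag{A.1}$$
We fix $\varepsilon=1/(200d^2)$.

### A.1. A delay system

A *gate* is a triple $k=(i,r,s)$ with sensor $i=i(k)\in\mathbb Z_d$, role $r\in\{0,\dots,8\}$ and direction $s=s(k)\in\{\pm1\}$. Let $K_i$ be the set of the 18 gates of sensor $i$. Each gate has the following set of predecessors.

| Gate $k$ | Name | $\mathrm{Pre}(k)$ |
|---|---|---|
| $(i,0,s)$ | probe | $(i+1,7,-s),\ (i+1,8,-s)$ |
| $(i,r,s)$, $r=1,2$ | relay | $(i-1,r-1,-s)$ |
| $(i,r,s)$, $r=3,4,5,6$ | actuator | $(i+2,2,-s)$ |
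| $(i,r,s)$, $r=7,8$ | reference | $(i+1,r,-s)$ |

A predecessor always has the opposite direction and, since $d\ge3$, belongs to a different sensor.

Give the gates distinct positions $q_k\in\{2,4,\dots,2^{18d}\}$, so that directions alternate along each $K_i$. Put $M=2^{18d+2}$. These positions form a Sidon set:
$$\text{the differences } q_k-q_l,\ k\ne l,\ \text{ are nonzero and distinct modulo } M. \tag{A.2}$$
Let $\varphi_i$ be the $M$-periodic step function with values $\pm1$ that jumps from $-s(k)$ to $s(k)$ at $q_k$, for $k\in K_i$, and has no other jumps.

**Lemma A.1.** *For $c\in\mathbb Z_M$ let $v_c=(\varphi_i(q_k-c-\tfrac12))_{k\in K_i}$. Every vector in $\mathbb R^{K_i}$ can be made constant by adding a nonnegative combination of the $v_c$.*

*Proof.* Take $k\ne l$ in $K_i$ and $c=q_k-q_l$. By (A.2), $v_{c-1}-v_c$ is a nonzero multiple of the $k$-th coordinate vector. So the $v_c$ span $\mathbb R^{K_i}$, and some real combination works. The sum of all the $v_c$ is a constant vector, so we may add a large number to every coefficient. ∎

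Let $\ell$ be a large even integer and $L=\ell M$. The *gate times* of sensor $i$ are $t_k(m)=mL+\ell q_k$, for $k\in K_i$ and $m\in\mathbb Z$. A sequence $\sigma:\mathbb Z\to\{\pm1\}^d$ is *regular* if $\sigma_i(t)=\varphi_i(t/\ell)$ whenever $t$ is not a gate time of $i$. Its *bits* $b_k(m)=\sigma_{i(k)}(t_k(m))$ are unconstrained.

A *link* $j\to i$ between core sensors has an integer delay $\tau\ge2$ and a strength $f>0$. Given finitely many links, let $F_{ij}(\tau)$ be the total strength of those from $j$ to $i$ with delay $\tau$. When $\|F\|<1$, put
$$H=\sum_{n\ge0}F^{*n},\qquad x_i[\sigma](t)=\sum_jG_{ij}\sum_{h\ge0}H_{ij}(h)\,\sigma_j(t-1-h).$$

**Lemma A.2.** *There are $\eta\in(0,\kappa]$, an even integer $\ell$, numbers $o_i$, and finitely many links with delays less than $2L$, such that $\|F\|<1$ and the following hold with $u_i=x_i/\eta-o_i$.*

*(a) The sum of $\sqrt f$ over the links entering a sensor is less than $0.9$, and so is the sum over the links leaving it.*

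*(b) $|\eta\,u_i[\sigma](t)|\le3$ for every sign sequence $\sigma$.*

*(c) If $\sigma$ is regular and $t$ is not a gate time of $i$, then $\sigma_i(t)\,u_i[\sigma](t)\ge1-\varepsilon$.*

*(d) If $\sigma$ is regular, then*
$$\Big|u_{i(k)}[\sigma](t_k(m))+\frac1{|\mathrm{Pre}(k)|}\sum_{l\in \mathrm{Pre}(k)}b_l(m-1)\Big|\le\varepsilon .$$

*Proof.* We use three kinds of links.

- A *main* link $i\to i$ has delay $L-2$ and strength $1/2$.
- For each $l\in\mathrm{Pre}(k)$, a *logic* link $i(l)\to i(k)$ has delay $L-1+\ell(q_k-q_l)$ and strength $\eta d/|\mathrm{Pre}(k)|$.
- For $c=0,\dots,M-1$, a *calibration* link $i\to i$ has delay $\ell(c+\frac12)-1$ and strength $\eta\lambda_{i,c}$.

The numbers $\lambda_{i,c}\ge0$ and $o_i$ will not depend on $\eta$ or $\ell$. Links of strength zero are omitted.

Write $F=F^0+\eta W$, where $F^0$ consists of the main links. The kernel $H^0=\sum_n(F^0)^{*n}$ equals $2^{-n}I$ at lag $n(L-2)$ and vanishes elsewhere. Uniformly in $\ell$,
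$$H=H^0+\eta\,H^0*W*H^0+O(\eta^2)$$
in norm. Accordingly $x_i=x_i^0+\eta x_i^1+O(\eta^2)$, with $x_i^1$ uniformly bounded. Parts (a) and (b) follow for small $\eta$, since $2^{-1/2}<0.9$ and $\|H^0\|=2$.

Let $\sigma$ be regular. In this proof, $o(1)$ refers to $\ell\to\infty$ and is uniform in $\sigma$ and $t$. Such errors come from discarding the terms $n\ge\ell/8$ in the two series below.

*Order zero.* We have
$$x_i^0(t)=\sigma_i(t-1)+\sum_{n\ge1}2^{-n}\sigma_i(t-1+2n-nL).$$
If none of $t-1,t,t+1$ is a gate time of $i$, then $\sigma_i(t)x_i^0(t)\ge1+\frac12-\frac12=1$. This gives (c) at such times when $\eta$ is small.

Now let $t=t_k(m)+a$ with $k\in K_i$ and $a\in\{-1,0,1\}$. For $a=-1$ the first term equals $\sigma_i(t)$, and the series has modulus at most $1$. For $a=0,1$ the series equals $s(k)+o(1)$. Therefore
$$x_i^0(t)=o(1)\ \text{ if }a=0,\qquad\sigma_i(t)x_i^0(t)\ge-o(1)\ \text{ if }a=\pm1. \tag{A.3}$$

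*Order one.* A link $j\to i$ of delay $\tau$ and strength $\eta f'$ contributes $G_{ij}f'\psi$ to $x_i^1(t)$, where
$$\psi=\sum_{n\ge0}(n+1)2^{-n}\sigma_j(t-1-\tau+2n-nL).$$
The coefficients sum to $4$. At $t=t_k(m)+a$ there are three cases.

- For a calibration link, $\psi=4\varphi_i(q_k-c-\frac12)+o(1)$.
- For the logic link of a pair $l\in\mathrm{Pre}(k')$ with $k'\in K_i\setminus\{k\}$, the integer $q_k-q_{k'}+q_l$ is not a gate position modulo $M$, by (A.2). Hence $\psi=4\varphi_j(q_k-q_{k'}+q_l)+o(1)$.
- For the logic link of a pair $l\in\mathrm{Pre}(k)$, we have $t-1-\tau=t_l(m-1)+a$. Hence $\psi=\sigma_j(t_l(m-1)+a)+3s(l)+o(1)$.

Summing the contributions gives
$$x_i^1(t_k(m)+a)=O_k-\frac1{|\mathrm{Pre}(k)|}\sum_{l\in\mathrm{Pre}(k)}\sigma_{i(l)}(t_l(m-1)+a)+o(1), \tag{A.4}$$
where $O_k$ does not depend on $a,m,\eta,\ell$ or the bits. The calibration links contribute $4\sum_c\lambda_{i,c}v_c$ to $(O_k)_{k\in K_i}$. By Lemma A.1, we can choose the $\lambda_{i,c}$ so that $O_k$ has a common value $o_i$ on $K_i$.

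For $a=\pm1$, each summand in (A.4) equals $a\,s(l)=-a\,s(k)=-\sigma_i(t)$. For $a=0$ it equals $b_l(m-1)$. Together with (A.3), this gives (c) and (d) up to an error $O(\eta)+o(1)/\eta$. Choose $\eta$ small, and then $\ell$ large. ∎

From now on $\eta$ and $\ell$ are fixed.

### A.2. The network and the data

Four more parameters will be taken large, in this order: an integer $J$, a multiple $T\ge4J$ of $L$, a number $\Lambda$, and an integer $R$. From now on, $o(1)$ denotes a quantity that this successive choice makes as small as we wish, uniformly over the times under consideration. Constants in $O(1/R)$ may depend on the earlier parameters.

**Delay lines.** For each link $j\to i$ of delay $\tau$ and strength $f$, add new sensors $c_1,\dots,c_{\tau-1}$ and set
$$Q_{c_1j}=Q_{ic_{\tau-1}}=\sqrt f,\qquad Q_{c_{h+1}c_h}=1 .$$
Let $\mathcal C$ consist of the core and line sensors, and let all other entries of $Q$ be zero. By Lemma A.2(a), the row and column sums of $Q$ are at most $1$, and $Q^h$ decays geometrically. For core indices, $(Q^h)_{ij}=H_{ij}(h)$.

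The matrix $H^\Sigma=\sum_hH(h)=(I-\sum_\tau F(\tau))^{-1}$ is invertible. We can therefore find $g_j\in\mathbb R^d$ with
$$\sum_jH^\Sigma_{ij}\big((1-\Delta)n_j+2^{-1/2}g_j\big)=-\Delta\eta\,o_in_i\qquad(i\in\mathbb Z_d). \tag{A.5}$$
Core sensor $i$ gets the datum $y_i^\circ=n_i$. The last sensor of its main line gets $g_i$ if $|g_i|<1$, and $g_i/\kappa$ otherwise. All other line sensors get $0$.

**The starting signal.** Fix an $L$-periodic regular sequence $\tilde\sigma$ whose reference bits are
$$b_{(i,7,s)}=s,\qquad b_{(i,8,s)}=-s. \tag{A.6}$$
Define
$$E_i(t)=\begin{cases}0,&t<T-J,\\ -3n_i,&T-J\le t<T,\\ \Delta\sum_j\sum_{h\ge t-T}H_{ij}(h)\big(\tilde\sigma_j(t-1-h)+1\big)n_j,&t\ge T.\end{cases}$$
Added to the core states, this signal will first force the signs to $-1$, and then imitate a past equal to $\tilde\sigma$. Put $\pi(t-1)=E(t)-(F*E)(t)$, so that
$$E_i(t)=\sum_j\sum_{h\ge0}H_{ij}(h)\,\pi_j(t-1-h). \tag{A.7}$$
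The vectors $\pi_i(t)$ are bounded independently of $J$ and $T$. They vanish unless $T-J-1\le t<T+2L$, because the third line in the definition of $E$ is the response of $H$ to an input that stops before time $T$.

**Flash units.** Let $w^A(0)=w^A(1)=1$ and $w^A(t)=\kappa$ for $t\ge2$. The sequence
$$\chi(t)=\frac{w^A(t-1)}{U(t)-1+w^A(t-1)},\qquad t\ge1,$$
is strictly decreasing and at most $1/U(t)$.

For each pair $(i,\tau)$ with $\pi:=\pi_i(\tau)\ne0$, choose $\pi'\perp\pi$ with $|\pi'|=\Lambda^{-1/2}$. Add four sensors $A^\pm,B^\pm$ with data
$$y^\circ_{B^+}=\frac{\Lambda\pi}{2\Delta},\qquad y^\circ_{B^-}=-\frac{\Lambda(\pi+\pi')}{2\Delta},\qquad y^\circ_{A^\pm}=\pm\frac{y^\circ_{B^+}}{\chi(\tau-2)} .$$
Let $\mathcal D$ consist of $\mathcal C$ and all these sensors. Extend $Q$ to a matrix $\tilde Q$ on $\mathcal D$ by
$$\tilde Q_{B^+A^+}=\tilde Q_{B^-A^-}=1,\qquad\tilde Q_{iB^\pm}=1/\Lambda,$$
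with zeros in the other new entries. For large $\Lambda$, the row and column sums remain at most $1$, and $\tilde Q^h$ decays geometrically.

**The reservoir.** Let $r_j$ and $r'_j$ be the amounts by which the sums of row $j$ and column $j$ of $\tilde Q$ fall short of $1$. Put $D=\sum_jr_j=\sum_jr_j'$. Add a set $\mathcal R$ of $R>D$ sensors. Let $P^\circ=\tilde Q$ on $\mathcal D\times\mathcal D$, and
$$P^\circ_{ja}=\frac{r_j}R,\qquad P^\circ_{aj}=\frac{r'_j}R,\qquad P^\circ_{aa'}=\frac{1-D/R}R\qquad(j\in\mathcal D,\ a,a'\in\mathcal R).$$
This matrix is doubly stochastic, so it has no transient states. Every state leads to $\mathcal R$, and the block on $\mathcal R$ is positive. Hence $P^\circ$ is primitive.

Define the *resting weight* $w_j^\circ$ of a non-core sensor to be $1$ if $|y_j^\circ|<1$ and $\kappa$ if $|y_j^\circ|>1$. Equality never occurs. For a core sensor put $w_i^\circ=1-\Delta+\Delta\bar\sigma_i$. Here $L\bar\sigma_i$ is the sum of $\varphi_i(t/\ell)$ over the times of one period that are not gate times of $i$. Thus $w_i^\circ\in(\kappa,1)$.

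Each reservoir sensor gets the datum $-R^{-1}\sum_{j\in\mathcal D}w_j^\circ y_j^\circ$. For large $R$ its resting weight is $1$, and
$$\sum_{j\in\mathcal V}w_j^\circ y_j^\circ=0. \tag{A.8}$$

**The open sets.** The $n_i$ form a basis. By the implicit function theorem, for $y$ near $y^\circ$ there is a continuous $\xi=\xi(y)$ with $\xi(y^\circ)=0$ and $|y_i-\xi|=1$ for every core sensor. Put
$$C_1=\Big(2+\max_{j\in\mathcal D}|y_j^\circ|\Big)\sum_{h\ge0}\|\tilde Q^h\|,$$
which does not depend on $R$. Take a neighborhood $\mathcal P$ of $P^\circ$ among the primitive doubly stochastic matrices, and a neighborhood $\mathcal Y$ of $y^\circ$, on which
$$C_1\|P-P^\circ\|+\max_j|y_j-\xi-y_j^\circ|<R^{-2}. \tag{A.9}$$

### A.3. IA follows the delay system

Fix $(P,y)\in\mathcal P\times\mathcal Y$ and use (4.1) with $\xi=\xi(y)$. Define
$$z(t)=\frac1R\sum_{a\in\mathcal R}X_a(t),\qquad Z(t)=\frac1{\Delta\eta R}\sum_{j\in\mathcal V}X_j(t),\qquad Z_i=\langle n_i,Z\rangle .$$
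Since $P$ is doubly stochastic,
$$Z(t+1)=\rho_tZ(t)+\frac1{\Delta\eta R}\sum_jw_j(t)(y_j-\xi). \tag{A.10}$$
The sum $\sum_j|y_j-\xi|$ is bounded independently of $R$. So, whatever the labels,
$$|Z(t+1)-\rho_tZ(t)|\le C_2/R, \tag{A.11}$$
with $C_2$ independent of $R$.

In the next two lemmas we assume that
$$|Z(t)|\le\tfrac12\quad\text{for all }t\le t^*, \tag{A.12}$$
and we consider only times $t\le t^*$. The choice of parameters does not depend on $t^*$.

**Lemma A.3.** *Under (A.12):*

*(a) $|X_j(t)|\le C_1$ for all $j$, $|z(t)|\le\Delta\eta$, and $z(t)=\Delta\eta Z(t)+O(1/R)$.*

*(b) Reservoir sensors always have weight $1$.*

*(c) The sensors of the flash unit $(i,\tau)$ have weight $w^A(t)$, with the single exception $w_{B^+}(\tau-1)=1$. Moreover,*
$$\Lambda^{-1}\big(X_{B^+}(t)+X_{B^-}(t)\big)=\pi_i(\tau)\mathbf 1_{\{t=\tau\}}+O(\Lambda^{-1/2}).$$

*Proof.* (a) Suppose the claim holds before time $t$. By (A.9), each step of the recursion for $X$ up to time $t$ holds with $(P^\circ,y^\circ)$ in place of $(P,y-\xi)$, with an error of at most $R^{-2}$ per sensor. On $\mathcal D$ this is a recursion with matrices $\rho_h\tilde Q$ and inputs bounded by $2+\max_{\mathcal D}|y_j^\circ|$. Hence $|X_j(t)|\le C_1$ on $\mathcal D$. On the reservoir,
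$$X_a(t)=\rho_{t-1}z(t-1)+O(1/R),$$
so $|X_a(t)|\le\kappa/2+O(1/R)\le C_1$. Finally, $z-\Delta\eta Z=-R^{-1}\sum_{j\in\mathcal D}X_j=O(1/R)$. With (A.12), this gives $|z(t)|\le\Delta\eta$.

(b) For $t\ge1$ we have $V_a\ge\kappa$. So $|\widehat\theta_a-y_a|\le\frac12+O(1/R)<1$.

(c) For any sensor $j$ and $t\ge1$, put $\vartheta_j(t)=(PX(t))_j/(PV(t))_j$. From (4.1),
$$|\widehat\theta_j(t+1)-y_j|=\frac{\rho_t(PV(t))_j}{\rho_t(PV(t))_j+w_j(t)}\,\big|\vartheta_j(t)-(y_j-\xi)\big| . \tag{A.13}$$
The fraction lies in $[c_0,1]$, where $c_0>0$ depends only on $\kappa$ and $\gamma_1$. All sensors have weight $1$ at times $0$ and $1$.

By (a), $|\vartheta_{A^\pm}|\le1$. For large $\Lambda$, (A.13) shows that $A^\pm$ have weight $\kappa$ from time $2$ on. Thus
$$X_{A^\pm}(t)=w^A(t-1)\,y^\circ_{A^\pm}+\rho_{t-1}z(t-1)+O(R^{-2}). \tag{A.14}$$

Fix $t$ and let $R\to\infty$. By (b) and (A.9), $V_a(t)\to U(t)$ uniformly on the reservoir. It follows that $(PV(t))_{B^\pm}\to U(t)-1+w^A(t-1)$, and so
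$$w^A(t-1)/(PV(t))_{B^\pm}\to\chi(t).$$
This convergence is uniform in $t$, because both quantities are at most $1/(\kappa U(t))$, which tends to zero. Since $|z|\le\kappa/2$, we obtain for large $R$
$$|\vartheta_{B^\pm}(t)-\chi(t)\,y^\circ_{A^\pm}|\le\tfrac34\qquad(t\ge1).$$

At $t=\tau-2$, (A.13) now gives $w_{B^+}(\tau-1)=1$. At all other $t$, the number $|\chi(t)-\chi(\tau-2)|$ has a positive lower bound independent of $\Lambda$. For large $\Lambda$, the weight $w_{B^+}(t+1)$ is then $\kappa$. The datum $y^\circ_{B^-}$ is at distance $\Lambda^{1/2}/(2\Delta)$ from the line $\mathbb R\pi$, so $B^-$ has weight $\kappa$ at all times $t\ge2$.

In the sum $X_{B^+}+X_{B^-}$, the large terms coming from (A.14) cancel. The inputs of $B^+$ and $B^-$ cancel up to $O(\Lambda^{1/2})$, except for the additional term $(1-\kappa)y^\circ_{B^+}=\Lambda\pi$ in $X_{B^+}(\tau)$. ∎

Let $\sigma(t)$ be the vector of core signs produced by IA, extended by $-1$ to negative times. Let $\sigma^*$ equal $\tilde\sigma$ before time $T$ and $\sigma$ from time $T$ on.

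**Lemma A.4.** *Under (A.12), all non-core sensors have their resting weights for $t\ge T+2L$. For $t\ge T$ there are numbers $e_i(t)$ with $|e_i(t)|\le\varepsilon$ such that*
$$\sigma_i(t)=+1\iff u_i[\sigma^*](t)+Z_i(t)+e_i(t)>0 . \tag{A.15}$$

*Proof.* There are at most $d(J+2L+1)$ flash units. By Lemma A.3, the restriction of $X$ to $\mathcal C$ satisfies
$$X(t+1)=\rho_t\big[QX(t)+(I-Q)\mathbb 1\,z(t)+\pi(t)\big]+w(t)y^\circ+o(1), \tag{A.16}$$
where $\pi(t)$ sits on the core coordinates and $w(t)y^\circ=(w_j(t)y_j^\circ)_j$. So on $\mathcal C$ the vectors $X_j$ are bounded independently of $J,T,\Lambda,R$.

For $t\ge T/2$ we have $V_j\ge\kappa U(\lfloor T/2\rfloor)$. At these times the line sensors therefore have their resting weights, and the right side of the inequality in (4.2) is $o(1)$. Together with Lemma A.3, this proves the first claim. At the same times $\rho_t=1-o(1)$ and, by (A.11), $Z(t+1)-Z(t)=o(1)$.

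Now unroll (A.16) at a time $t\ge T-J$. Since $Q^h$ decays geometrically, we may do each of the following at a cost $o(1)$:

- change by a bounded amount the inputs from before time $T/2$;
- replace every factor $\rho$ by $1$;
- replace the past values of $z$ by $\Delta\eta Z(t)$.

Using $\sum_hQ^h(I-Q)\mathbb 1=\mathbb 1$, (A.5) and (A.7), we find for a core sensor
$$X_i(t)=\Delta\sum_{j,h}H_{ij}(h)\sigma_j(t-1-h)n_j-\Delta\eta\,o_in_i+E_i(t)+\Delta\eta Z(t)+o(1). \tag{A.17}$$

For $T-J\le t<T$, Lemma A.2(b) gives
$$\langle n_i,X_i(t)\rangle\le3\Delta-3+\Delta\eta/2+o(1)<-1 .$$
So $\sigma_i(t)=-1$ at these times.

For $t\ge T$, adding $E_i(t)$ in (A.17) amounts to replacing $\sigma$ by $\sigma+\tilde\sigma+1$ at times before $T$. The resulting sequence agrees with $\sigma^*$ from time $T-J$ on. Earlier times contribute $o(1)$, because $J$ is large. Thus
$$\langle n_i,X_i(t)\rangle=\Delta\eta\big(u_i[\sigma^*](t)+Z_i(t)\big)+o(1).$$
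Now (4.2) and (A.9) give (A.15). ∎

### A.4. Trapping of the average

**Proposition A.5.** *We have $|Z(t)|\le1/2$ for all $t$, and $\sigma^*$ is regular.*

*Proof.* We show by induction that $|Z(mL)|\le1/3$ for all $m$. By (A.11), this holds for $m\le T/L+3$ when $R$ is large. Suppose it holds up to some $m\ge T/L+3$. Then (A.11) gives (A.12) with $t^*=(m+1)L$.

*Regularity.* The quantity $u_i[\sigma^*](t)$ depends only on times before $t$. Suppose $\sigma^*$ agrees with a regular sequence before $t$, where $T\le t\le t^*$. Since $1-\varepsilon>\frac12+\varepsilon$, Lemma A.2(c) and (A.15) show that it also agrees with one through time $t$. Hence it does so through time $t^*$.

*Logic.* In the periods $m'=T/L,\dots,m$, Lemma A.2(d) and (A.15) show that a gate $k$ with a single predecessor $l$ satisfies $b_k(m')=-b_l(m'-1)$. In particular (A.6) persists. The two predecessors of a probe then have opposite bits. Consequently a probe of sensor $i$ has the bit $\operatorname{sgn}Z_i(t)$ whenever $|Z_i(t)|>2\varepsilon$ at its gate time $t$. For an actuator,
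$$b_{(i,r,s)}(m)=-b_{(i+2,2,-s)}(m-1)=b_{(i+1,1,s)}(m-2)=-b_{(i,0,-s)}(m-3).$$

Write $Z=Z(mL)$ and $S_i=\sum_{k\in K_i}b_k(m)$. The reference bits cancel, so $|S_i|\le14$. During the periods $m-3,\dots,m$, the vector $Z(t)$ stays within $\varepsilon$ of $Z$.

Suppose $|Z_i|>3\varepsilon$. Then in period $m$ the two probes of $i$ have bit $\operatorname{sgn}Z_i$, and its eight actuators have the opposite bit. Whatever the bits of its four relays,
$$S_iZ_i\le(2-8+4)|Z_i|=-2|Z_i| .$$
So in all cases $S_iZ_i\le-2|Z_i|+48\varepsilon$. By (A.1),
$$\Big\langle Z,\sum_iS_in_i\Big\rangle\le-\frac{2|Z|}{\sqrt d}+48d\varepsilon . \tag{A.18}$$

*Drift.* During period $m$ all non-core sensors have their resting weights. By (A.8) and (A.9),
$$\sum_jw_j(t)(y_j-\xi)=\Delta\sum_i(\sigma_i(t)-\bar\sigma_i)n_i+O(1/R).$$
The sum of $\sigma_i(t)-\bar\sigma_i$ over the period is $S_i$. Hence (A.10) gives
$$Z((m+1)L)=\bar\rho Z+\frac v{\eta R},\qquad v=\sum_iS_in_i+o(1),$$
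with $\bar\rho\in[\frac12,1]$ and $|v|\le15d$.

If $|Z|<1/4$, then $|Z((m+1)L)|\le1/3$ for large $R$. If $|Z|\ge1/4$, then (A.18) gives
$$\langle Z,v\rangle\le-\frac1{2\sqrt d}+49d\varepsilon\le-\frac1{4\sqrt d}.$$
Therefore, for large $R$,
$$|Z((m+1)L)|^2\le|Z|^2-\frac1{4\sqrt d\,\eta R}+\frac{(15d)^2}{\eta^2R^2}\le|Z|^2 .$$
This completes the induction. ∎

### A.5. Proof of Theorem 4.1

By Proposition A.5 and Lemma A.3, $|\widehat\theta_j(t)-\xi|\le C_1/(\kappa U(t))=O(\gamma_t)$ for all $j$. This is item 1. Item 3 follows from the regularity of $\sigma^*$.

For item 2, put $w_j^*=w_j^\circ$ for each non-core sensor. Near $\xi$, this weight attains the corresponding maximum in (3.1). The core vectors $y_i-\xi$ form a basis close to $(n_i)$. By (A.8) and (A.9), there are core weights $w_i^*=w_i^\circ+O(1/R)\in(\kappa,1)$ such that $\sum_jw_j^*(y_j-\xi)=0$.

For some $c'>0$ we have $\max(a,\kappa a)\ge w_i^*a+c'|a|$ for all real $a$ and all core $i$. Substituting in (3.1),
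$$\mathcal L(\xi+h)-\mathcal L(\xi)\ge c'\sum_{i\in\mathbb Z_d}|\langle y_i-\xi,h\rangle|-O(|h|^2)\ge c|h|$$
for small $h$. ∎

## Appendix B. Proof of Theorem 4.2

### B.1. Preliminaries

Let $I(\xi)=\{i:|y_i-\xi|=1\}$. The function $\mathcal L+N|\cdot|^2/2$ is convex. The resulting subdifferential $\partial\mathcal L(\xi)$ consists of the vectors $\sum_iw_i(y_i-\xi)$ in which $w_i=1$ if $|y_i-\xi|<1$, $w_i=\kappa$ if $|y_i-\xi|>1$, and $w_i\in[\kappa,1]$ if $i\in I(\xi)$. We call $\xi$ *critical* if $0\in\partial\mathcal L(\xi)$, and write $w^*$ for weights that give the zero vector.

**Lemma B.1.** *For almost every $y$:*

*(a) at every $\xi$, the vectors $y_i-\xi$, $i\in I(\xi)$, are linearly independent, and no two are orthogonal;*

*(b) there are finitely many critical points, and at each of them $I(\xi)\ne\mathcal V$ and $w_i^*\in(\kappa,1)$ for $i\in I(\xi)$.*

*Proof.* We use the transversality theorem [13]: if $0$ is a regular value of a smooth map $\Psi(y,x)$, then it is a regular value of $\Psi(y,\cdot)$ for almost every $y$.

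(a) For each $I\subset\mathcal V$, apply the theorem to $(|y_i-\xi|^2-1)_{i\in I}$. This gives independence. Orthogonality would force $|y_i-y_j|^2=2$, which is a null event.

(b) By (a), a critical point has $I(\xi)\neq\mathcal V$. Fix $I\ne\mathcal V$ and weights in $\{\kappa,1\}$ outside $I$. Consider
$$\Psi(y;\xi,w_I)=\Big(\sum_jw_j(y_j-\xi),\ \big(|y_i-\xi|^2-1\big)_{i\in I}\Big).$$
Its derivative in $y$ is onto at every zero. So for almost every $y$, its zeros in $(\xi,w_I)$ are isolated. Those with $w_I\in[\kappa,1]^I$ form a compact set, and are therefore finite in number. If one $w_i$ is frozen at $\kappa$ or $1$, there are fewer unknowns than equations, so for almost every $y$ there is no zero. ∎

From now on $y$ satisfies the conclusions of Lemma B.1.

**Lemma B.2.** *All estimates converge to one critical point $\xi$.*

*Proof.* In (4.1) the inputs are bounded, $\rho_t\le1$, and $\sum_h\|P^h\Omega\|<\infty$. Hence $\Omega X$ and $\Omega V$ are bounded, for any choice of center. The point $\bar\theta=\bar\mu/\bar\nu$ stays in the convex hull of the data. Since $V_i\to\infty$, we get $\widehat\theta_i-\bar\theta\to0$. Averaging the recursion gives
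$$\bar\theta(t+1)=\bar\theta(t)+\frac{\gamma_t}{N\bar\nu(t+1)}\,v(t),\qquad v(t)=\sum_iw_i(t)\big(y_i-\bar\theta(t)\big),$$
with $\bar\nu\in[\kappa\gamma_0,1]$. The step lengths tend to zero and are not summable. Every accumulation point of the bounded sequence $(\bar\theta(t),v(t))$ lies in the graph of $\partial\mathcal L$.

We use the following consequence of [12, Theorem 3.6 and Proposition 3.27]. Let $\Phi$ be a set-valued map with closed graph, nonempty compact convex values and linear growth. Suppose a continuous function is nondecreasing along all solutions of $\dot x\in\Phi(x)$, and is above its initial value at all positive times when $x(0)$ is outside a finite set $S$. Then every bounded Lipschitz curve with $\operatorname{dist}((x,\dot x),\operatorname{graph}\Phi)\to0$ has its limit set in $S$.

Take $\Phi=\partial\mathcal L$, and let $S$ be the critical set. The chain rule for convex functions gives $\frac d{dt}\mathcal L(x)=|\dot x|^2$ almost everywhere along solutions, so the hypothesis holds. Apply the result to the linear interpolation of $\bar\theta$ with the above step lengths. Its limit set is connected and contained in $S$, so it is a single point. ∎

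If $I(\xi)=\emptyset$, the labels stabilize at $\widehat\omega(\xi)$, and criticality says that $\xi=\widehat\theta(\widehat\omega(\xi))$. Near such a point $\mathcal L$ is a strictly concave quadratic, so $\xi$ is a strict local maximum.

It remains to exclude $I:=I(\xi)\ne\emptyset$. We center (4.1) at $\xi$ and write $n_i=y_i-\xi$ for $i\in I$. For large $t$, each sensor $j\notin I$ has weight $w_j^*$.

### B.2. Symmetric matrices

Suppose $I\neq\emptyset$, and let $g_j(t)=w_j(t)(y_j-\xi)$. For large $t$,
$$\bar g(t)=\frac1N\sum_{i\in I}(w_i(t)-w_i^*)\,n_i .$$
By Lemma B.1, $|\bar g(t)|\ge c>0$.

*Step 1: $X$ is bounded.* Let $x(t)$ be the projection of $\bar X(t)$ on the span of the $n_i$. The orthogonal component of $\bar X$ is eventually just multiplied by $\rho_t\le1$ at each step, and $\Omega X$ is bounded. So $X_j=x+O(1)$ for all $j$. Also $X_j/V_j\to0$, whence $|x|=o(U)$.

By (4.2), for some $c'>0$ and all $i\in I$,
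$$(w_i-w_i^*)\langle n_i,x\rangle\ge c'|\langle n_i,x\rangle|-O(1)-o(1)\,|x| .$$
Therefore there are $K,c_1>0$ such that, at all late times with $|x(t)|\ge K$, we have $\langle x,\bar g\rangle\ge c_1|x|$. At these times
$$|x(t+1)|\ge\rho_t|x(t)|+c_1 . \tag{B.1}$$

Since $\gamma_tU(t)\le1$, we have $(1-\rho_t)|x(t)|\le\gamma_t|x(t)|\to0$. So if $|x|\ge K$ at one sufficiently late time, it remains so, and (B.1) holds from then on. Comparison with the recursion for $U$ gives $|x|\ge c_1U-O(1)$. This contradicts $|x|=o(U)$. Hence $X$ is bounded.

*Step 2: an increasing energy.* Define
$$\mathcal E(X)=-\frac12\langle X,X-PX\rangle+\sum_{j\notin I}w_j^*\langle y_j-\xi,X_j\rangle+\sum_{i\in I}\max_{w\in\{\kappa,1\}}w\langle n_i,X_i\rangle .$$
By Step 1, the threshold in (4.2) tends to zero. Thus $w_i(t)$ attains the corresponding maximum up to $o(1)$. Moreover,
$$Y:=X(t+1)-X(t)=PX(t)-X(t)+g(t)+o(1).$$
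Using the symmetry of $P$,
$$\mathcal E(X(t+1))-\mathcal E(X(t))\ge|Y|^2-\frac12\langle Y,Y-PY\rangle-o(1)=\frac12\langle Y,Y+PY\rangle-o(1).$$
All eigenvalues of $P$ are at least $-1$, and $P$ fixes constant families. The right side is therefore at least $N|\bar Y|^2-o(1)\ge Nc^2-o(1)$. So $\mathcal E(X(t))\to\infty$, which contradicts Step 1. This proves case (a).

### B.3. Dimension at most two

Suppose $I\ne\emptyset$. By Lemma B.1, $|I|\le2$. So there are signs $s_i$ with $s_is_j\langle n_i,n_j\rangle>0$ for all $i,j\in I$. This is the only place where the dimension is used.

Choose $k\notin I$, and $v\in\mathbb Q^d$ with $s_i\langle n_i,v\rangle>0$ for $i\in I$. Choose a closed ball $B$, with rational center and radius and with $\xi$ in its interior, such that
$$s_is_j\langle y_i-x,y_j-x\rangle>0,\qquad s_i\langle y_i-x,v\rangle>0\qquad(x\in B,\ i,j\in I). \tag{B.2}$$
Finally choose $T$ such that, from time $T$ on, all estimates lie in $B$ and all labels outside $I$ are constant.

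There are countably many possibilities for $(I,s,k,v,B,T)$ together with the history of all labels up to time $T$. Fix one. Let $\mathcal A$ be the Borel set of data that have this history, satisfy the conditions just listed, and have $I(\xi)=I$ at the limit. By Fubini's theorem, it suffices to show that $\mathcal A$ cannot contain two points $y,y'$ that differ only by $y_k'=y_k+av$ with $a>0$.

Suppose it does, and mark the second trajectory by primes. The labels outside $I$ agree at all times. We claim that
$$s_j\big(w_j'(t)-w_j(t)\big)\ge0\qquad(j\in I,\ t\ge0). \tag{B.3}$$
This is clear for $t\le T$. Suppose it holds before some time $t>T$. The recursion for $(\mu,\nu)$ is linear in its inputs, with nonnegative coefficients. So for each sensor $l$ there are $a_0,a_j\ge0$ with
$$\big(\mu_l'-\mu_l,\ \nu_l'-\nu_l\big)(t)=a_0\,(v,0)+\sum_{j\in I}a_js_j\,(y_j,1). \tag{B.4}$$

Interpolate linearly between the two states by $(\mu^r,\nu^r)$, $0\le r\le1$. The point $x(r)=\mu^r/\nu^r$ moves along the segment from $\widehat\theta_l$ to $\widehat\theta_l'$, which lies in $B$. Its velocity is
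$$\dot x=\frac1{\nu^r}\Big(a_0v+\sum_{j\in I}a_js_j(y_j-x)\Big).$$
Since $0<\nu^r\le1$, (B.2) gives $s_i\langle y_i-x,\dot x\rangle\ge ca_0$ for $i\in I$, with $c>0$ independent of $t$. Integrating over $r$,
$$s_i\big(|y_i-x(0)|^2-|y_i-x(1)|^2\big)\ge2ca_0\ge0. \tag{B.5}$$
With $l=i$, this is the comparison of distances needed for (B.3) at time $t$. The claim follows by induction.

Now average (B.4) over $l$. Since $P$ is doubly stochastic, the averaged coefficient $a_0$ is at least
$$a\kappa\Big(1-\prod_{h<t}(1-\gamma_h)\Big)\ge a\kappa\gamma_0 .$$
The points $\bar\theta$ and $\bar\theta'$ lie in $B$. The derivation of (B.5) therefore applies to the averaged states, and gives
$$s_i\big(|y_i-\bar\theta(t)|^2-|y_i-\bar\theta'(t)|^2\big)\ge2ca\kappa\gamma_0>0\qquad(t>T).$$
Both distances tend to $1$, a contradiction. Hence $\mathcal A$ is null, which proves case (b). ∎
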